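# A Corrected Splitting Criterion for the Misclassification Error, With an Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rutkowski, Jaworski, Pietruczuk, and Duda stated that an attribute whose accuracy gain on $n$ data elements exceeds that of another by $z_{(1-\delta)}\sqrt{1/(2n)}$ is, with probability $1-\delta$, also better on the whole stream. This statement is shown to be false, even for two classes, two binary attributes, and arbitrarily large $n$. A corrected theorem is proven for independent, identically distributed data and any fixed $n$. For two classes, binary splits, $\delta<1/2$, and a pair of attributes fixed in advance, it suffices to replace the constant $1/2$ under the root by the sum of the two observed error rates and to add $4/n$. With the two-sided quantile, the same test certifies the best of any number of attributes. In this binary setting both thresholds are asymptotically exact. More classes or more children require only a larger quantile. The proof rests on one elementary lemma and uses no limit theorem or concentration inequality.**

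***Index Terms*— Data stream, decision trees, misclassification error, rank verification, splitting criterion.**

## I. Introduction

### A. Motivation and Results

An online decision tree has to choose a splitting attribute after seeing a finite part of the stream. Suppose that a node holds a set $S$ of $n$ independent, identically distributed data elements, where $n\ge1$ is fixed. There are $K\ge2$ classes and $D\ge2$ attributes. Attribute $i$ divides $S$ into $Q\ge2$ cells $S^i_1,\dots,S^i_Q$, some of which may be empty. Let $n^k(\cdot)$ count the elements of class $k$. The misclassification error of $S$, the error after the split, and the accuracy gain are

$$g(S)=1-\frac1n\max_k n^k(S),\qquad e_i=1-\frac1n\sum_{q=1}^Q\max_k n^k(S^i_q),\qquad \Delta g_i(S)=g(S)-e_i. \tag{1}$$

The gain on the whole stream, $\Delta g_i(S^\infty)$, is obtained by replacing frequencies with probabilities. Let $\Psi$ be the upper tail of the standard normal distribution, and define $z_{(1-\delta)}$ by $\Psi(z_{(1-\delta)})=\delta$.

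The main theorem of Rutkowski *et al.* [1, Th. 1] concerns the condition

$$\Delta g_i(S)-\Delta g_j(S)>z_{(1-\delta)}\sqrt{\frac1{2n}} \tag{2}$$

and makes two claims.

- **(C1)** If (2) holds, then $\Delta g_i(S^\infty)>\Delta g_j(S^\infty)$ with probability $1-\delta$.
- **(C2)** If (2) holds for the best and second-best attributes on $S$, then $i$ maximizes the gain on $S^\infty$ with probability at least $1-\delta^*=(1-\delta)^{D-1}$.

Throughout, "if $A$, then $B$ with probability at least $1-\delta$" means that $A$ holds and $B$ fails with probability at most $\delta$. This is the standard applied in [1, Sec. II-B]. The reading $\Pr(B\mid A)\ge1-\delta$ is stronger, so the counterexamples below refute it too.

The aim of this work was a simpler proof of (C1) and (C2). **No proof of the printed statement exists, because both claims are false.** What can be proven simply is a version with a corrected threshold. The results are as follows.

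1) Claims (C1) and (C2) fail for every $\delta<1/2$ and all large $n$, already when $K=Q=D=2$ (Proposition 1).
2) With a corrected threshold, both conclusions hold for all $n$, $K$, $Q$, and $D$ (Theorem 1). The confidence in the second conclusion is $1-\delta$ instead of $(1-\delta)^{D-1}$.
3) For $K=Q=2$ and $\delta<1/2$, the constant in (2) is valid for (C1), up to an added $4/n$, whenever $e_i+e_j\le1/2$ (Corollary 1).
4) For $K=Q=2$, the corrected thresholds are asymptotically exact. For $K=2$ and fixed $\delta$, their growth with $Q$ has the right order (Proposition 2).

### B. Background of the Problem

Domingos and Hulten [2] proposed to split a node once the best attribute leads the second best by a threshold taken from Hoeffding's inequality [3]. The usual gains are not averages of independent variables, and this led to criteria based on McDiarmid's inequality [4] and on the classification error [1], [5]. De Rosa and Cesa-Bianchi [6] stressed that the bias of an estimated gain must also be controlled, and did so for three concave impurity measures. Further criteria for the misclassification error are given in [7] and [8]. Their full texts were not available for comparison, so no priority is claimed for the observation that (2) is too permissive. Amoukou *et al.* [9] treat the separate problem of data-dependent stopping.

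The argument in [1] regards each empirical accuracy as a binomial average, approximates it by a normal variable, and adds two variances. It has three gaps. The two accuracies come from the same elements and can be negatively correlated. The labels of the cells are fitted on $S$, so the summands are not independent. Finally, the error of the normal approximation is not bounded.

The proof below borrows two ideas. The first is to condition on the number of elements that exactly one of two classifiers gets right, as in McNemar's test [10]. The second is to compare the probability of a large lead with the probability of any lead, which avoids a correction for the number of competitors. It goes back to Gutmann and Maymin [11], and was extended to certain exponential families by Hung and Fithian [12] and to Gaussian vectors with arbitrary covariance by Sood [13]. Lemma 1 can be viewed as a finite-sample counterpart of Sood's bound for classifiers scored on a common sample. Confidence sets for the best of several dependent binomial variables are studied in [14]. No theorem from these papers is used in the proof.

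Section II proves the corrected theorem and then analyzes the original bound. Section III discusses the use of the criterion in trees, and Section IV concludes.

## II. Corrected Splitting Criterion

### A. Main Result

Put

$$M=(K-1)(K^{Q-1}-1),$$

so that $M=1$ for two classes and binary splits. Consider the condition

$$\Delta g_i(S)-\Delta g_j(S)>z\sqrt{\frac{\min\{1,\,e_i+e_j\}}{n}}+\frac4n. \tag{3}$$

*Theorem 1:* Let $S$ consist of a fixed number $n$ of independent, identically distributed elements. Let $0<\delta<1$ and $z=z_{(1-\delta/(2M))}$.

(a) Let $i$ and $j$ be the best and second-best attributes on $S$. If (3) holds, then with probability at least $1-\delta$ attribute $i$ has a strictly higher gain on $S^\infty$ than every other attribute.

(b) Let $i$ and $j$ be fixed in advance. If (3) holds, then $\Delta g_i(S^\infty)>\Delta g_j(S^\infty)$ with probability at least $1-\delta$.

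(c) If $K=2$ and $\delta\le1/2$, then (b) also holds with the smaller quantile $z=z_{(1-\delta/M)}$.

For a classifier $h$, let $c(h)$ be the number of elements of $S$ that it classifies correctly. Let $\mu(h)$ be its probability of being correct on one element. The lemma says that if $h$ is no better than one of its rivals, then even when it leads, it rarely leads by much.

*Lemma 1:* Fix a classifier $h$ and a finite set $F$ of classifiers containing some $f^*$ with $\mu(f^*)\ge\mu(h)$. Put

$$L=c(h)-\max_{f\in F}c(f),\qquad r=n-c(h),\qquad T=\min\{n,\,2r+L\}.$$

Then, for every $z\ge0$,

$$\Pr\big(L>z\sqrt T+4\big)\le2\Psi(z)\Pr(L>0). \tag{4}$$

*Proof:* Call an element a *win* if $h$ is right and $f^*$ is wrong, a *loss* in the opposite case, and a *tie* otherwise. A win is no more probable than a loss. If wins have probability zero, then $L\le0$ almost surely and we are done.

Otherwise, generate $S$, up to order, as follows. Draw the number $N$ of elements that are not ties. Draw $n-N$ ties, wins $u_1,\dots,u_N$, and losses $v_1,\dots,v_N$, independently from their conditional distributions. Finally, draw $a\sim\mathrm{Bin}(N,p)$, where $p\le1/2$ is the probability of a win given no tie. Let $S$ consist of the ties and $u_1,\dots,u_a,v_{a+1},\dots,v_N$. It is enough to prove (4) conditionally on everything except $a$.

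Increasing $a$ by one raises $c(h)$ by one and changes each $c(f)$ by at most one. Hence

$$0\le L(a+1)-L(a)\le2,\qquad L(a)\le c(h)-c(f^*)=a-(N-a).$$

If $L$ is never positive, there is nothing to prove. Otherwise let $a_0$ be the least $a$ with $L(a)>0$, and put

$$b=N-a_0,\qquad m=2b+1,\qquad l=a-a_0.$$

Then $a_0\ge b+1$, so $m\le n$. Moreover, $L>0$ exactly when $l\ge0$, and in that case $L\le2l+2$ because $L(a_0-1)\le0$.

We claim that

$$L>z\sqrt T+4\quad\Longrightarrow\quad 2l-2>z\sqrt m. \tag{5}$$

If $T=n$, this follows from $L\le 2l+2$ and $m\le n$. If $T=2r+L$, the increasing function $x\mapsto(x-4)/\sqrt{2r+x}$, $x>0$, exceeds $z$ at $x=L$ and hence at $x=2l+2$. Since $h$ is wrong on all $b-l$ losses, $2r+2l+2\ge2b+2>m$, and (5) follows.

Let $w_l=\Pr(a=a_0+l)$ and $\gamma(t)=e^{-2t^2/m}$. For $0\le l\le b$ and $x=(2l+1)/m$,

$$\frac{w_{l+1}}{w_l}=\frac{b-l}{a_0+l+1}\cdot\frac p{1-p}\le\frac{b-l}{b+l+1}=\frac{1-x}{1+x}\le e^{-2x}=\frac{\gamma(l+1)}{\gamma(l)}.$$

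Thus $w_l/\gamma(l)$ is nonincreasing for $l\ge0$. Its $\gamma$-weighted average over a tail is therefore at most its $\gamma$-weighted average over all $l\ge0$. With $y=z\sqrt m/2$, this fact and the integral test give

$$\frac{\sum_{l>y+1}w_l}{\sum_{l\ge0}w_l}\le\frac{\sum_{l>y+1}\gamma(l)}{\sum_{l\ge0}\gamma(l)}\le\frac{\int_y^\infty\gamma(t)\,dt}{\int_0^\infty\gamma(t)\,dt}=2\Psi(z).$$

Together with (5), this proves (4). ■

*Proof of Theorem 1:* Let $H_i$ be the set of the $K^Q$ labelings of the cells of attribute $i$, regarded as classifiers. Majority labels are optimal, so

$$n(1-e_i)=\max_{h\in H_i}c(h).$$

In the same way, the gains on $S^\infty$ are ordered as the numbers $\mu_i=\max_{h\in H_i}\mu(h)$.

(a) Consider every attribute $i$ that is not the unique maximizer of $\mu_i$, and every $h\in H_i$. Lemma 1 applies with $F=\bigcup_{j\ne i}H_j$. Denote its variables by $L_h$ and $T_h$. If such an attribute is best on $S$ and satisfies (3), then its majority labeling $h$ has

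$$L_h=n(e_j-e_i),\qquad T_h=n\min\{1,e_i+e_j\},$$

and (3) reads $L_h>z\sqrt{T_h}+4$. Summing (4) over all the labelings considered gives

$$\Pr(\text{wrong decision})\le2\Psi(z)\,\mathbb E\,\#\{h:L_h>0\}. \tag{6}$$

Only the best attribute on $S$ can have labelings with $L_h>0$. Its constant labelings have $L_h\le0$, since they also belong to $F$. Its other $K^Q-K$ labelings form $K^{Q-1}-1$ groups $\{h,h+1,\dots,h+K-1\}$, with classes added modulo $K$. The counts $c$ in a group sum to $n$. Hence some member has $c\le n/K$ and does not beat the best constant labeling. The number in (6) is thus at most $M$, and $2\Psi(z)M=\delta$.

(b) Discard all attributes except $i$ and $j$, and apply (a).

(c) Assume $\mu_i\le\mu_j$. Then (6) holds with $h$ ranging over $H_i$ and $F=H_j$. The groups are now $M$ pairs of opposite labelings $h,\bar h$. It suffices to show that

$$\Pr(L_h>0)+\Pr(L_{\bar h}>0)\le\tfrac12,$$

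because (6) is then at most $M\Psi(z)=\delta$.

Take $f\in H_j$ with $\mu(f)=\mu_j$. Score an element $+1$ if $f$ is right and $-1$ otherwise. Let $U$ be the total score where $h$ agrees with $f$, and $V$ the total score elsewhere. Then

$$U=c(f)-c(\bar h)=c(h)-c(\bar f),\qquad V=c(f)-c(h)=c(\bar h)-c(\bar f).$$

So $L_h>0$ forces $V<0<U$, and $L_{\bar h}>0$ forces $U<0<V$.

Condition on the positions where $h$ agrees with $f$. Now $U$ and $V$ are independent, and each is a sum of independent, identically distributed signs. These signs have nonnegative mean, because $\mu(f)\ge\mu(\bar h)$ and $\mu(f)\ge\mu(h)$. Hence the conditional probabilities $\alpha$ of $U<0$ and $\beta$ of $V<0$ are at most $1/2$, and

$$\alpha(1-\beta)+\beta(1-\alpha)=\tfrac12-2\big(\tfrac12-\alpha\big)\big(\tfrac12-\beta\big)\le\tfrac12.$$

Averaging over the positions completes the proof. ■

The theorem also shows how much of the original criterion can be kept.

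*Corollary 1:* Let $K=Q=2$ and $\delta<1/2$. Add $4/n$ to the right side of (2), and require also that $e_i+e_j\le1/2$. Then (C1) holds for a pair fixed in advance. Claim (C2) holds for every $D$ with $2\delta$ in place of $\delta^*$, and hence with $\delta^*$ itself if $D\ge4$ and $\delta\le1/3$.

*Proof:* The strengthened condition implies (3) with $z=z_{(1-\delta)}$. Apply part (c) at level $\delta$ and part (a) at level $2\delta$. For $D\ge4$ and $\delta\le1/3$, we have $\delta^*\ge\delta(3-3\delta+\delta^2)\ge2\delta$. ■

*Example 1:* Let $K=Q=2$, $n=10\,000$, and $\delta=0.05$. The threshold in (2) is $0.01163$. If $e_i+e_j=0.3$, parts (c) and (a) give the smaller thresholds $0.00941$ and $0.01114$. If $e_i+e_j=0.9$, they give $0.01600$ and $0.01899$. For $D=30$, part (a) has confidence $0.95$, whereas (C2) claims about $0.23$.

### B. Analysis of the Original Bound

Let the class $Y$ be a fair bit and let $0<d<1$. Define two binary attributes by choosing, independently of $Y$, one of three cases:

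$$(X_1,X_2)=\begin{cases}(Y,\,1-Y)&\text{with probability }d/2,\\(1-Y,\,Y)&\text{with probability }d/2,\\(Y,\,Y)&\text{with probability }1-d.\end{cases} \tag{7}$$

In the cell $X_i=q$, class $q$ is strictly more probable than the other class. Therefore $\mu_1=\mu_2=1-d/2$, and neither attribute is better.

By the law of large numbers, with probability tending to one, every cell receives its true majority label. On this event, $n(\Delta g_1(S)-\Delta g_2(S))$ is the sum over $S$ of $\mathbf 1\{X_1=Y\}-\mathbf 1\{X_2=Y\}$. These terms have mean $0$ and variance $d$. The central limit theorem and the law of large numbers yield

$$\sqrt n\,\big(\Delta g_1(S)-\Delta g_2(S)\big)\Rightarrow\mathcal N(0,d),\qquad e_1+e_2\to d\ \text{ in probability}. \tag{8}$$

*Proposition 1:* Let $K=Q=D=2$ and $0<\delta<1/2$. For every sufficiently large $n$, there is a distribution with $\Delta g_1(S^\infty)<\Delta g_2(S^\infty)$ under which (2) holds for $(i,j)=(1,2)$ with probability greater than $\delta=\delta^*$. Thus (C1) and (C2) are false.

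*Proof:* Take $d>1/2$ in (7). By (8), the probability of (2) tends to

$$\Psi\big(z_{(1-\delta)}/\sqrt{2d}\big)>\delta.$$

Fix any $n$ large enough that this probability exceeds $\delta$. Move a small probability $\eta>0$ from the first case of (7) to the second. Then $\mu_2-\mu_1=2\eta>0$. The probability of (2) is a polynomial in $\eta$, so it still exceeds $\delta$ when $\eta$ is small. ■

*Example 2:* For $d=0.9$, the nominal levels $\delta=0.1$, $0.05$, $0.01$, and $0.001$ give limiting probabilities of a wrong decision of about $0.170$, $0.110$, $0.041$, and $0.011$.

The simulation in [1, Sec. II-B] cannot reveal this effect. There the class and the attributes are independent fair bits, so the events $X_1=Y$ and $X_2=Y$ are independent.

The next result shows that the corrections in (3) are needed.

*Proposition 2:*

(a) Let $K=Q=2$ and $0<\delta<1/2$. Under (7), for every $d\in(0,1)$, the probabilities of a wrong decision in Theorem 1(a) and (c) both tend to $\delta$. Neither statement remains true if its quantile is decreased.

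(b) Let $K=D=2$ and $\kappa<1/\sqrt{2\pi}$. There are distributions with $\mu_1=\mu_2$, one for each $Q$, such that

$$\lim_{Q\to\infty}\ \liminf_{n\to\infty}\ \Pr\Big(\Delta g_1(S)-\Delta g_2(S)>\kappa\sqrt{Q/n}\Big)=1.$$

*Proof:* (a) By (8), for any $z\ge0$, the probability of (3) tends to $\Psi(z)$ for the pair $(1,2)$. It tends to $2\Psi(z)$ for the pair ordered by the data. Since $\mu_1=\mu_2$, each such decision is wrong.

(b) Let $Y$, $X_1$, and $X_2$ be independent, with $Y$ and $X_2$ fair bits and $X_1$ uniform on $Q$ values. Then $\mu_1=\mu_2=1/2$. If $W^i_q$ is the difference of the two class counts in $S^i_q$, then

$$\tfrac12-e_i=\frac1{2n}\sum_q|W^i_q|.$$

By the multivariate central limit theorem, $\sqrt{n/Q}\,(\frac12-e_1)$ converges in distribution to $\frac1{2Q}\sum_{q=1}^Q|Z_q|$, where the $Z_q$ are independent standard normal variables. As $Q\to\infty$, this average tends to $1/\sqrt{2\pi}$ in probability.

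On the other hand, $\mathbb E|W^2_q|\le\sqrt{n/2}$ for each of the two cells of $X_2$. So the nonnegative variable $\sqrt{n/Q}\,(\frac12-e_2)$ has mean at most $1/\sqrt{2Q}$. Markov's inequality completes the proof. ■

Thus a valid threshold must grow at least like $\sqrt{Q/n}$. The bound $\Psi(z)\le\frac12e^{-z^2/2}$ for $z\ge0$ gives

$$z_{(1-\delta/(2M))}\le\sqrt{2Q\ln K+2\ln(1/\delta)},$$

so (3) has this order for fixed $K$ and $\delta$. No optimality is claimed for the dependence on $K$ or for the term $4/n$.

## III. Use of the Criterion in Online Trees

Condition (3) needs no statistics beyond those kept by the algorithm of [1], since $e_i=g(S)-\Delta g_i(S)$.

That algorithm also optimizes each attribute over all partitions of its values into two subsets. The proof of Theorem 1 uses only that each $H_i$ is a fixed finite family that contains the constants and is closed under cyclic shifts of the classes. For attributes with at most $v\ge2$ values, optimized binary splits produce at most $K(K-1)(2^{v-1}-1)$ nonconstant classifiers. The theorem therefore holds for them with $M=(K-1)^2(2^{v-1}-1)$.

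Like the statement in [1], Theorem 1 concerns one fixed $n$. If the test is repeated as data arrive, it can be run at size $n$ with a level $\delta_n$, where $\sum_n\delta_n\le\delta$. The union bound then limits the total probability of a wrong decision in the node to $\delta$. A treatment designed for sequential testing is given in [9].

If only a crude threshold is wanted, the standard union bound for a finite set of classifiers is enough. Hoeffding's inequality [3] gives $\Pr(c(h)-c(f^*)>n\epsilon)\le e^{-n\epsilon^2/2}$ whenever $\mu(h)\le\mu(f^*)$. Summing over all labelings justifies the threshold $\sqrt{2\ln(DK^Q/\delta)/n}$. This shorter route loses the normal quantile, the factor $e_i+e_j$, and the independence from $D$, and it does not yield Corollary 1.

## IV. Conclusion

The main theorem of [1] is false as printed, and large samples do not repair it. For independent, identically distributed data and a fixed sample size, both of its conclusions hold under criterion (3), with a confidence that does not deteriorate as attributes are added. The proof exchanges one data element at a time and compares consecutive binomial probabilities. For two classes and binary splits, the resulting thresholds are asymptotically exact.
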